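\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rate}{\mathfrak{R}}

\title{Normalized Bellman Equation and Minimax Regret Bounds\\ for Risk-Sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithmic factor, the minimax regret of episodic reinforcement learning (RL) under the entropic risk measure. With $S$ states, $A$ actions, horizon $H$, risk parameter $\beta$ and $K$ episodes, it is
\[
\frac{K}{|\beta|}\log\Big(1+\big(e^{|\beta|(H-1)/2}-1\big)\min\big\{1,\sqrt{HSA/K}\big\}\Big).
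\]
This holds for every $K\ge1$ and every $\beta\ne0$, with the lower bound requiring the usual condition that $H$ be at least logarithmic in $S$. Earlier worst-case regret bounds grow like $e^{|\beta|H}$, so the exponent is halved, and it cannot be reduced further. We also obtain the halved exponent by Q-learning. Both algorithms use a normalization that turns entropic values into probabilities.
\end{abstract}

\section{Introduction}

When rare outcomes matter, the mean return is a poor summary of a policy. Risk-sensitive reinforcement learning (RL) replaces it by a risk measure, and a classical choice is the entropic one,
\[
V^\pi=\frac1\beta\log\E_\pi\big[e^{\beta R}\big].
\]
Here $R$ is the return of an episode, and $\beta\neq0$ expresses a taste for risk ($\beta>0$) or an aversion to it ($\beta<0$).

Consider $K$ episodes in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Fei, Yang, Chen and Wang \cite{fei21} gave two algorithms, RSVI2 and RSQ2, that satisfy
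\begin{equation}\label{eq:old}
\reg(K)=\tilde O\Big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{\mathrm{poly}(H,S)\,AK}\Big).
\end{equation}
Later worst-case regret bounds keep the factor $e^{|\beta|H}-1$ \cite{hu,liang}. In the other direction, Liang and Luo \cite{liang} proved a lower bound of order $\beta^{-1}(e^{\beta H/6}-1)\sqrt{HSAK}$ for $\beta>0$. Recent results on policy identification at high accuracy \cite{ev} suggest that the exponent should be about $|\beta|H/2$ when $K$ is very large. Even with that exponent, a bound proportional to $\sqrt K$ is vacuous until $K$ is exponentially large, so a complete answer must also cover smaller $K$.

In this paper we show that the minimax regret is
\begin{equation}\label{eq:rate}
\rate(K):=\frac{K}{|\beta|}\log\Big(1+\big(e^{|\beta|(H-1)/2}-1\big)\min\big\{1,\sqrt{HSA/K}\big\}\Big)
\end{equation}
for all $K$ and $\beta$, up to one logarithmic factor. Note that $\rate(K)\le|\beta|^{-1}(e^{|\beta|(H-1)/2}-1)\sqrt{HSAK}$.

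We start by rescaling the exponential Bellman equation of \cite{fei21} so that every value becomes a probability. We call the result the \emph{normalized Bellman equation}. We then measure errors between square roots of these probabilities. On that scale the statistical error does not depend on $\beta$, and converting back to entropic values costs only a factor of order $(e^{|\beta|(H-1)/2}-1)/|\beta|$.

Our contributions are the following.
\begin{enumerate}
\item We give a value iteration algorithm with regret $\tilde O(\rate(K))$, with no lower-order term and no condition on $K$. Up to logarithms, this improves both theorems of \cite{fei21} by a factor of at least $e^{|\beta|H/2}$. We also bound the number of $\varepsilon$-suboptimal episodes at every accuracy $\varepsilon$.
\item We give a Q-learning algorithm that uses $O(HSA)$ memory and has exponent $|\beta|H/2$.
\item We prove a lower bound of order $\rate(K)$ for both signs of $\beta$, and a matching lower bound on the number of $\varepsilon$-suboptimal episodes for $\varepsilon\le(H-1)/4$.
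\end{enumerate}

\section{Related works}

MDPs with exponential utility go back to \cite{howard}, and their regret analysis to \cite{fei20}. The bound \eqref{eq:old} removed a factor exponential in $|\beta|H^2$ from the latter work. Hu and Leung \cite{hu} obtain $\tilde O(|\beta|^{-1}(e^{|\beta|H}-1)\sqrt{H^2SAK})$ in the worst case, together with a problem-dependent bound that attains the halved exponent on a special class of MDPs. Liang and Luo \cite{liang} match RSVI2 by distributional methods. They also report errors in the lower bound proof of \cite{fei20} and prove the lower bound quoted above.

The closest work is that of Essakine and Vernade \cite{ev}. For sufficiently small $\varepsilon$, they identify an $\varepsilon$-optimal policy in $\tilde O\big(HSA\,e^{-|\beta|G}(e^{|\beta|G}-1)^2/(\beta\varepsilon)^2\big)$ episodes, where $G\le H$ is the largest attainable return. They use the variance of $e^{\beta R}$, relative to its squared mean, to halve the exponent, and the same effect drives our upper bounds. They do not state a regret bound. Their lower bound matches in terms of $G$, but its instances pay nothing during a long initial phase, so it does not determine the exponent in terms of $H$. Their stopping rule and their adaptivity to $G$ are features that we do not pursue. For discounted problems with a simulator, see \cite{mt,bmt}.

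We borrow several tools from risk-neutral RL. Variance-based bonuses and the use of the law of total variance come from \cite{azar}, and the form of our bonus and the self-bounding of variances follow \cite{mvp,zcld}. Doubling batches and the union bound over \emph{profiles} are the devices with which Zhang, Chen, Lee and Du \cite{zcld} obtained the risk-neutral minimax rate for all $K$. The remaining logarithmic factors in that setting are the subject of \cite{zamir}. Our bounds on normalized values are related to the value- and cost-dependent regret bounds of \cite{zb,zcld}, and the link between such bounds and Hellinger-type distances appears in \cite{fk}. Our Q-learning analysis builds on \cite{jin}, and our hard instances modify those of \cite{dom}.

\paragraph{Notations.}
Write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $\tilde O$ also hides logarithms. For a distribution $p$ and a function $v$ on the state space, $pv$ is the mean of $v$ under $p$ and $\sigma_p(v)$ is its standard deviation. We often use $\sigma_p(v+v')\le\sigma_p(v)+\sigma_p(v')$, and the fact that a $[0,1]$-valued variable with mean $w$ has variance at most $w(1-w)$.

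\section{Problem background}

\subsection{Episodic and finite-horizon MDP}

Our setting is that of \cite{fei21}. The state and action sets $\cS$ and $\cA$ have sizes $S$ and $A$, and we take $H\ge2$. Playing $a$ in state $s$ at step $h\in[H]$ pays a deterministic reward $r_h(s,a)\in[0,1]$ and leads to a state drawn from $P_h(\cdot\,|\,s,a)$. The agent knows neither $r$ nor $P$. A policy is a sequence of maps $\pi_h:\cS\to\cA$. Before episode $k\in[K]$ the agent selects a policy $\pi^k$, possibly at random, and then follows it from an initial state $s_1^k$. Unless we say otherwise, $s_1^k=s_1$ is the same in all episodes.

\subsection{Risk-sensitive RL}

The value of a policy is
\[
V_h^\pi(s)=\frac1\beta\log\E_\pi\Big[e^{\beta\sum_{i=h}^Hr_i(s_i,a_i)}\,\Big|\,s_h=s\Big]\in[0,H-h+1],
\]
and $Q_h^\pi(s,a)$ is defined likewise with $a_h=a$. Some policy is optimal at all steps and states, and we mark its values with a star. The regret is
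\[
\reg(K)=\sum_{k\in[K]}\Delta_k,\qquad\text{where }\Delta_k=V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k).
\]

\paragraph{Exponential Bellman equation.}
The analysis in \cite{fei21} is based on the identity
\begin{equation}\label{eq:exp}
e^{\beta Q_h^\pi(s,a)}=e^{\beta r_h(s,a)}\,\big[P_he^{\beta V_{h+1}^\pi}\big](s,a),\qquad V^\pi_{H+1}=0.
\end{equation}

\paragraph{Normalized Bellman equation.}
Let $\kappa_h=e^{\beta(H-h+1)}-1$ for $h\in[H+1]$. Put $u_{H+1}^\pi=0$ and, for $h\in[H]$,
\[
u_h^\pi=\frac{e^{\beta V_h^\pi}-1}{\kappa_h},\qquad
q_h^\pi=\frac{e^{\beta Q_h^\pi}-1}{\kappa_h},\qquad
\rho_h=\frac{e^{\beta r_h}-1}{\kappa_h},\qquad
\gamma_h=\frac{e^{\beta r_h}\kappa_{h+1}}{\kappa_h}.
\]
For either sign of $\beta$, the map $V\mapsto(e^{\beta V}-1)/\kappa_h$ increases from $0$ to $1$ on $[0,H-h+1]$. Hence $u_h^\pi,q_h^\pi\in[0,1]$ and $u_h^*(s)=\max_aq_h^*(s,a)\ge u_h^\pi(s)$. Equation \eqref{eq:exp} becomes
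\begin{equation}\label{eq:norm}
q_h^\pi=\rho_h+\gamma_hw_h^\pi,\qquad w_h^\pi:=P_hu_{h+1}^\pi.
\end{equation}
Moreover $\rho_h,\gamma_h\ge0$ and $\rho_h+\gamma_h=(e^{\beta(r_h+H-h)}-1)/\kappa_h\le1$. So $u_h^\pi$ is the probability of winning a game that, at step $h$, is won with probability $\rho_h$, continues with probability $\gamma_h$, and is otherwise lost. Reading exponential utility as a probability of reaching a goal is an old idea in planning \cite{ks}. The version \eqref{eq:norm} treats both signs of $\beta$ alike and does not degenerate as $\beta\to0$.

\section{Analysis of risk-sensitive RL}

This section explains the ideas informally. The proofs are in the appendices.

\subsection{Mechanism of existing analysis}

Let $\beta>0$ and $M=e^{\beta H}$, and suppose the return is $H$ with probability $u$ and $0$ otherwise. The value is $\beta^{-1}\log(1+(M-1)u)$, so its estimation error from $n$ samples is about
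\[
\frac1\beta\cdot\frac{M-1}{1+(M-1)u}\cdot\sqrt{\frac{u(1-u)}n}.
\]
In effect, the proof of \eqref{eq:old} maximizes the last two factors separately. It uses the Lipschitz constant of the logarithm for one and Hoeffding's inequality for the other, which gives order $(M-1)/(\beta\sqrt n)$. But the two maxima occur at $u=0$ and at $u=1/2$. The product is largest at $u=1/(M+1)$, where it has order $(\sqrt M-1)/(\beta\sqrt n)$. This linearization is accurate only when $nu\gg1$, that is, after exponentially many samples.

\subsection{Refined approach via normalized Bellman equation}

We avoid linearizing. Let $w$ be the normalized value of $\pi^k$ after its first action, and let $\bar w$ be the optimistic estimate of it. We prove that
\begin{equation}\label{eq:sketch}
\bar w-w\lesssim\sqrt{X_k\,w(1-w)}+X_k,\qquad\sum_kX_k=\tilde O(HSA),
\end{equation}
where $X_k$ is roughly the expected sum of inverse visit counts along a trajectory of $\pi^k$. The risk parameter does not appear in these inequalities. The first one implies that $\sqrt{\bar w}-\sqrt w$ and $\sqrt{1-w}-\sqrt{1-\bar w}$ are both $O(\sqrt{X_k})$, however small $w$ or $1-w$ may be. To return to entropic values, define
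\begin{equation}\label{eq:psi}
\psi(\varepsilon)=\frac{e^{|\beta|\varepsilon/2}-1}{e^{|\beta|(H-1)/2}-1},\qquad\varepsilon\ge0.
\end{equation}
An elementary inequality bounds $\psi(\Delta_k)$ by twice the first difference of square roots if $\beta>0$, and by twice the second if $\beta<0$. Thus $\psi(\Delta_k)^2\lesssim X_k$, and Jensen's inequality leads to \eqref{eq:rate}. The horizon enters as $H-1$ because the first reward is not random.

\section{Algorithms}

\subsection{Overview of algorithms}

Fix $\delta\in(0,1]$ and let $\iota=\log(8HSAK/\delta)$. Both algorithms keep estimates $\bar w_h,\bar q_h\in[0,1]$ of $w_h^*,q_h^*$. Throughout, $\bar u_h(s)$ stands for $\max_a\bar q_h(s,a)$, and $\bar u_{H+1}=0$. The numbers $\rho_h(s,a)$ and $\gamma_h(s,a)$ are known after one visit to $(h,s,a)$.

Algorithm \ref{alg:vi} performs optimistic value iteration on \eqref{eq:norm}. As in \cite{zcld}, the visits to each triple $(h,s,a)$ are split into batches. Batch $j\ge0$ consists of the visits numbered $2^j,\dots,2^{j+1}-1$.

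\begin{algorithm}[ht]
\caption{Normalized value iteration}\label{alg:vi}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\For{$h=H,\dots,1$ and all $(s,a)$}
\If{$(h,s,a)$ has not been visited}
\State $\bar w_h(s,a)\gets1$, \ $\bar q_h(s,a)\gets1$
\Else
\State $n,\hat P\gets$ size and empirical next-state law of its last completed batch
\State $\bar w_h(s,a)\gets1\wedge\big(\hat P\bar u_{h+1}+\sigma_{\hat P}(\bar u_{h+1})\sqrt{2\iota/n}+7\iota/n\big)$
\State $\bar q_h(s,a)\gets\rho_h(s,a)+\gamma_h(s,a)\bar w_h(s,a)$
\EndIf
\EndFor
\State Play a policy $\pi^k$ that is greedy for $\bar q$, and record the trajectory
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:q} is a form of Q-learning. It simulates the end of the game described after \eqref{eq:norm}. Once that game has ended, the agent finishes the episode but does not learn from the remaining transitions. The maximum in Line \ref{line:ucb} is found by solving a quadratic equation.

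\begin{algorithm}[ht]
\caption{Normalized Q-learning}\label{alg:q}
\begin{algorithmic}[1]
\State $\bar w_h,\bar q_h\gets1$ and $\mu_h,N_h\gets0$ for $h\in[H]$; let $\alpha_n=\frac{H+1}{H+n}$ and $t_n=2H\iota/n$
\For{$k=1,\dots,K$}
\State $I_1\gets1$
\For{$h=1,\dots,H$}
\State In the current state $s$, play $a\in\arg\max_{a'}\bar q_h(s,a')$ and observe $r_h(s,a)$
\State Draw $I_{h+1}\sim\mathrm{Bernoulli}(I_h\gamma_h(s,a))$, then observe the next state $s'$
\If{$I_{h+1}=1$}
\State $N_h(s,a)\gets N_h(s,a)+1$, \ $n\gets N_h(s,a)$
\State $\mu_h(s,a)\gets(1-\alpha_n)\mu_h(s,a)+\alpha_n\bar u_{h+1}(s')$
\State $\bar w_h(s,a)\gets\max\{w\in[0,1]:w-\mu_h(s,a)\le\sqrt{2t_nw(1-w)}+t_n\}$\label{line:ucb}
\EndIf
\State $\bar q_h(s,a)\gets\rho_h(s,a)+\gamma_h(s,a)\bar w_h(s,a)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Value-dependent bonus}

In normalized units, the doubly decaying bonus of \cite{fei21} is a fixed multiple of $1/\sqrt n$. Its decay along the horizon is therefore built into \eqref{eq:norm}. Our bonuses also shrink, down to a multiple of $1/n$, as the estimated value approaches $0$ or $1$. This matters because the entropic value is most sensitive near $0$ when $\beta>0$ and near $1$ when $\beta<0$.

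\section{Main results}

Recall $\rate$ from \eqref{eq:rate} and $\psi$ from \eqref{eq:psi}. The three theorems below hold for every $\beta\ne0$ and every $K\ge1$.

\begin{thm}\label{thm:vi}
Let $d=3\cdot10^4\,HSA\,\iota^2$, and allow each initial state to depend arbitrarily on the past. With probability at least $1-\delta$, Algorithm \ref{alg:vi} satisfies
\begin{equation}\label{eq:main}
\sum_{k\in[K]}\psi\big(\Delta_k\wedge(H-1)\big)^2\le d.
\end{equation}
On this event, for every $\varepsilon\in(0,H-1]$ at most $d/\psi(\varepsilon)^2$ episodes have $\Delta_k\ge\varepsilon$, and
\[
\reg(K)\le\frac{4K}{|\beta|}\log\Big(1+\big(e^{|\beta|(H-1)/2}-1\big)\big(1\wedge\sqrt{d/K}\big)\Big)\lesssim\iota\,\rate(K).
\]
\end{thm}

\begin{thm}\label{thm:q}
With probability at least $1-\delta$, Algorithm \ref{alg:q} satisfies
\[
\reg(K)\lesssim\frac{e^{|\beta|H/2}-1}{|\beta|}\sqrt{H^3SAK\iota^2}.
\]
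\end{thm}

\begin{thm}\label{thm:lb}
Let $S\ge5$, $A\ge2$, $H\ge4\lceil\log_AS\rceil+8$ and $c=1/64000$, and fix any algorithm.
\begin{enumerate}
\item[(a)] If $0<\varepsilon\le(H-1)/4$ and $K\le c\,HSA/\psi(\varepsilon)^2$, there is an MDP on which, with probability at least $1/4$, at least $K/2$ episodes have $\Delta_k\ge\varepsilon$.
\item[(b)] There is an MDP on which $\E[\reg(K)]\gtrsim\rate(K)$.
\end{enumerate}
\end{thm}

Appendices \ref{app:vi}, \ref{app:q} and \ref{app:lb} contain the proofs. Take $\delta=1/K$ in Theorem \ref{thm:vi}. The failure event adds at most $H$ to the expected regret, and $\rate(K)\ge\rate(1)=(H-1)/2$. So, under the conditions of Theorem \ref{thm:lb},
\[
\rate(K)\lesssim\inf_{\text{algorithm}}\ \sup_{\text{MDP}}\ \E[\reg(K)]\lesssim\rate(K)\log(HSAK).
\]
If $|\beta|(H-1)\le1$, then $\rate(K)\asymp HK\wedge\sqrt{H^3SAK}$, which is the risk-neutral rate \cite{dom,zcld}. Otherwise there are three regimes. With $K_0=e^{|\beta|(H-1)}HSA$,
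\[
\rate(K)\asymp
\begin{cases}
HK,&K\le HSA,\\[2pt]
|\beta|^{-1}K\log(eK_0/K),&HSA\le K\le K_0,\\[2pt]
|\beta|^{-1}e^{|\beta|(H-1)/2}\sqrt{HSAK},&K\ge K_0.
\end{cases}
\]
The middle regime has no risk-neutral counterpart, and it is not the minimum of the other two expressions. For large $|\beta|H$ and $K\approx K_0/(\beta H)^2$, that minimum is too large by a factor of order $|\beta|H/\log(|\beta|H)$.

We now compare with earlier upper bounds, ignoring logarithms. The bounds stated in \cite{fei21} are $|\beta|^{-1}(e^{|\beta|H}-1)$ times $\sqrt{H^2S^2AK}$ for RSVI2, and the same factor times $\sqrt{HSAK}$ for RSQ2 when $K$ is large.\footnote{Hu and Leung \cite{hu} quote the best earlier bound with $\sqrt{H^3SAK}$. This is also what the proof for RSQ2 gives when its bonus terms are summed over all $H$ steps. We compare Theorem \ref{thm:vi} with the stronger, printed form.} Theorem \ref{thm:vi} gains factors of at least $e^{|\beta|H/2}\sqrt{HS}$ and $e^{|\beta|H/2}$ over them, and at least $e^{|\beta|H/2}\sqrt H$ over the worst-case bound of \cite{hu}. Theorem \ref{thm:q} shows that the exponential gain does not require storing a model. We do not claim that its polynomial dependence on $H$ is optimal.

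\appendix

\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}

We begin with notation. A superscript $k$ marks the estimates used in episode $k$. Let $L=1+\lfloor\log_2K\rfloor$ and $m=HSAL$, and note that $L\le K$ and $L\le\iota/\log2$. For a triple $z=(h,s,a)$ write $P_z=P_h(\cdot\,|\,s,a)$.

We may assume that all transitions are drawn in advance. For each $z$ and $0\le j<L$ we draw an independent batch of $2^j$ i.i.d.\ states from $P_z$, with empirical law $\hat P_{z,j}$. These states are revealed in order as $z$ is visited. Let $j^k(z)$ be the index of the last batch of $z$ completed before episode $k$, with $j^k(z)=-1$ if $z$ is unvisited. For each $j\ge-1$, at most $2^{j+1}$ episodes visit $z$ while $j^k(z)=j$.

Let $v:\cS\to[0,1]$ and $t\ge0$. Call an estimate $\hat p$ of a distribution $p$ \emph{$t$-accurate for $v$} if
\[
\max\big\{|(\hat p-p)v|,\ |(\hat p-p)(v-pv)^2|\big\}\le\sqrt{2t}\,\sigma_p(v)+t.
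\]
This property is preserved when $t$ increases. For $z=(h,s,a)$, let $\ell_{z,j}$ be the least $\ell\ge0$ such that $\hat P_{z,j}$ is $(2^{-j}\ell)$-accurate for each of $\bar u^1_{h+1},\dots,\bar u^K_{h+1}$. Let $p^k(z)$ be the probability that $\pi^k$, started from $s_1^k$, visits $z$. Define
\[
t^k(z)=\begin{cases}1\wedge2^{-j}(\iota+\ell_{z,j}),&j=j^k(z)\ge0,\\1,&j^k(z)=-1,\end{cases}
\qquad X_k=\sum_zp^k(z)\,t^k(z).
\]
We work on the intersection of three events:
\begin{enumerate}
\item[(E1)] $\hat P_{z,j}$ is $(2^{-j}\iota)$-accurate for $u^*_{h+1}$, for all $z=(h,s,a)$ and $0\le j<L$;
\item[(E2)] $\sum_{k:\,j^k(z)=j}p^k(z)\le2^{j+2}+2\iota$ for all $z$ and $-1\le j<L$;
\item[(E3)] $\sum_z\sum_{j=0}^{L-1}\ell_{z,j}\le5m\iota$.
\end{enumerate}
By Lemma \ref{lem:acc}, (E1) fails with probability at most $4me^{-\iota}$. For (E2), apply Lemma \ref{lem:mart}(a) with $\lambda=1$ to the indicator that $j^k(z)=j$ and episode $k$ visits $z$. This gives failure probability at most $2me^{-\iota}$. By Lemma \ref{lem:prof}, (E3) fails with probability at most $e^{-\iota}$. The total is at most $\delta$, and the rest of the proof is deterministic.

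\paragraph{Step 1: optimism.}
We show by backward induction that $\bar w_h^k\ge w_h^*$ and $\bar u_h^k\ge u_h^*$. By \eqref{eq:norm} the first inequality implies the second, and both $\bar w_h^k$ and $\bar q_h^k$ equal $1$ at unvisited triples. At a visited triple $z$, let $j=j^k(z)$, $\hat P=\hat P_{z,j}$ and $t=2^{-j}\iota$. By induction $v=\bar u^k_{h+1}-u^*_{h+1}$ takes values in $[0,1]$, so $\sqrt{2t}\,\sigma_{\hat P}(v)\le(2t\hat Pv)^{1/2}\le\hat Pv+t/2$. By (E1) and Lemma \ref{lem:acc},
\[
P_zu^*_{h+1}\le\hat Pu^*_{h+1}+\sqrt{2t}\,\sigma_{\hat P}(u^*_{h+1})+6t
\le\hat P\bar u^k_{h+1}+\sqrt{2t}\,\sigma_{\hat P}(\bar u^k_{h+1})+7t.
\]
Since also $P_zu^*_{h+1}\le1$, the claim follows.

\paragraph{Step 2: the error of one backup.}
For every $k$ and $z=(h,s,a)$, with $t=t^k(z)$ and $\sigma=\sigma_{P_z}(\bar u^k_{h+1})$,
\begin{equation}\label{eq:surplus}
\bar w_h^k(s,a)-P_z\bar u^k_{h+1}\le3\sqrt t\,\sigma+10t.
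\end{equation}
This is trivial if $t=1$. Otherwise the batch $j$ in use is $t$-accurate for $\bar u^k_{h+1}$, and $2^{-j}\iota\le t$. By Lemma \ref{lem:acc} the left side is then at most $(\sqrt{2t}\,\sigma+t)+\sqrt{2t}(\sigma+\sqrt t)+7t$, which gives \eqref{eq:surplus}.

\paragraph{Step 3: the error of one episode.}
Fix $k$ and drop it from the notation, so that $\pi=\pi^k$ and $X=X_k$. Treat $\bar u$, $\bar w$ and $t(\cdot)$ as fixed functions. In this step $\E$ refers to a fresh trajectory $(s_h,a_h)$ of $\pi$ from $s_1=s_1^k$, and $\E_h$ conditions on $s_1,\dots,s_h$. Write $t_h=t(h,s_h,a_h)$, and let $\sigma_h$ denote standard deviation under $P_h(\cdot\,|\,s_h,a_h)$. Then $X=\E\sum_ht_h$. With $w=w_1^\pi(s_1,a_1)$ and $\bar w=\bar w_1(s_1,a_1)$, we claim that
\begin{equation}\label{eq:episode}
0\le\bar w-w\le6\sqrt{Xw(1-w)}+38X.
\end{equation}

For $2\le h\le H+1$ put $\Gamma_h=\prod_{i=2}^{h-1}\gamma_i(s_i,a_i)\in[0,1]$. By telescoping,
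\[
U:=\sum_{h=2}^H\Gamma_h\rho_h(s_h,a_h)=\frac{e^{\beta\sum_{h=2}^Hr_h(s_h,a_h)}-1}{\kappa_2}\in[0,1].
\]
By \eqref{eq:norm}, $\E_{h+1}U=\sum_{i=2}^h\Gamma_i\rho_i(s_i,a_i)+\Gamma_{h+1}u^\pi_{h+1}(s_{h+1})$ for $h\in[H]$, and $\E U=w$. Note that $\Gamma_{h+1}$ is determined by $s_1,\dots,s_h$. Orthogonality of martingale increments therefore gives
\begin{equation}\label{eq:var1}
\sum_{h=1}^H\E\big[\Gamma_{h+1}^2\sigma_h^2(u^\pi_{h+1})\big]=\Var(U)\le w(1-w).
\end{equation}

Let $Y_1=\bar w-w$ and $Y_h=\Gamma_h(\bar u_h-u_h^\pi)(s_h)$ for $h\ge2$. Then $Y_{H+1}=0$, and $Y_h\in[0,1]$ by Step 1. For $h\in[H]$ we have
\begin{equation}\label{eq:rec}
Y_h-\E_hY_{h+1}\le c_h:=3\sqrt{t_h}\,\Gamma_{h+1}\sigma_h(\bar u_{h+1})+10t_h.
\end{equation}
Indeed, if $(h,s_h,a_h)$ is unvisited then $t_h=1$ and this is trivial. Otherwise the left side equals $\Gamma_{h+1}(\bar w_h-P_h\bar u_{h+1})(s_h,a_h)$, and \eqref{eq:surplus} applies.

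Let $\Lambda=\sum_h\E c_h$. Summing \eqref{eq:rec} gives $Y_1\le\Lambda$. Since $0\le Y_h+\E_hY_{h+1}\le2$, it also gives
\begin{equation}\label{eq:var2}
\begin{split}
\sum_{h=1}^H\E\big[\Gamma_{h+1}^2\sigma_h^2(\bar u_{h+1}-u^\pi_{h+1})\big]
&=\sum_{h=1}^H\E\big[Y_{h+1}^2-(\E_hY_{h+1})^2\big]\\
&\le\sum_{h=1}^H\E\big[Y_h^2-(\E_hY_{h+1})^2\big]\le2\Lambda.
\end{split}
\end{equation}
Now use $\sigma_h(\bar u_{h+1})\le\sigma_h(u^\pi_{h+1})+\sigma_h(\bar u_{h+1}-u^\pi_{h+1})$ in $c_h$. The Cauchy--Schwarz inequality with \eqref{eq:var1} and \eqref{eq:var2} yields
\[
\Lambda\le3\sqrt{Xw(1-w)}+3\sqrt{2X\Lambda}+10X\le3\sqrt{Xw(1-w)}+\Lambda/2+19X.
\]
This proves \eqref{eq:episode}.

\paragraph{Step 4: back to entropic values.}
We show that
\begin{equation}\label{eq:psiX}
\psi\big(\Delta_k\wedge(H-1)\big)\le26\sqrt{X_k}.
\end{equation}
If $(1,s_1,a_1)$ is unvisited, then $X_k\ge1=\psi(H-1)$ and we are done. Otherwise $u_1^*(s_1)\le\rho_1+\gamma_1\bar w$ and $u_1^\pi(s_1)=\rho_1+\gamma_1w$, with $\rho_1,\gamma_1$ evaluated at $(s_1,a_1)$. The map $u\mapsto\beta^{-1}\log(1+\kappa_1u)$ is increasing, and $1+\kappa_1(\rho_1+\gamma_1\xi)=e^{\beta r_1}(1+\kappa_2\xi)$ for all $\xi$. Hence
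\[
\Delta_k\le\frac1\beta\log\frac{1+\kappa_2\bar w}{1+\kappa_2w}.
\]
Let $M=e^{|\beta|(H-1)}$ and $F(\xi)=\sqrt{1+(M-1)\xi}$. If $\beta>0$, then $1+\kappa_2\xi=F(\xi)^2$, and we set $(x,y)=(w,\bar w)$. If $\beta<0$, then $1+\kappa_2\xi=F(1-\xi)^2/M$, and we set $(x,y)=(1-\bar w,1-w)$. In both cases $e^{|\beta|\Delta_k/2}\le F(y)/F(x)$ and $w(1-w)\le y$, so \eqref{eq:episode} gives $0\le y-x\le6\sqrt{Xy}+38X$. By Lemma \ref{lem:conv},
\[
\psi(\Delta_k)\le2(\sqrt y-\sqrt x)\le2(6+\sqrt{38})\sqrt X\le26\sqrt X.
\]

\paragraph{Step 5: summing over episodes.}
The value of $t^k(z)$ depends on $k$ only through $j^k(z)$. Grouping terms accordingly and using (E2) and (E3),
\[
\sum_kX_k\le HSA(2+2\iota)+\sum_z\sum_{j=0}^{L-1}\big[4(\iota+\ell_{z,j})+2\iota\big]\le30m\iota.
\]
Since $26^2\cdot30/\log2<3\cdot10^4$, this and \eqref{eq:psiX} prove \eqref{eq:main}. The bound on the number of episodes with $\Delta_k\ge\varepsilon$ follows because $\psi$ is increasing.

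Finally, let $\bar\Delta$ be the average of $\Delta_k\wedge(H-1)$ over $k$. The function $\psi^2$ is convex, so $\psi(\bar\Delta)\le1\wedge\sqrt{d/K}$. Since $\Delta_k\le H\le2(H-1)$, we have $\reg(K)\le2K\bar\Delta$. Inverting $\psi$ gives the first regret bound. The second follows from $\log(1+b\xi)\le b\log(1+\xi)$ for $b\ge1$ and $\xi\ge0$. \qed

\subsection{Auxiliary lemmas}

\begin{fact}[Bernstein's inequality]\label{fact:bern}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le b$ and $\sum_i\E\xi_i^2\le\nu$. For $y\ge0$, we have $|\sum_i\xi_i|\le\sqrt{2\nu y}+by$ with probability at least $1-2e^{-y}$.
\end{fact}

\begin{lem}\label{lem:acc}
Fix $v:\cS\to[0,1]$ and $y\ge0$. The empirical law of $n$ i.i.d.\ draws from $p$ is $(y/n)$-accurate for $v$ with probability at least $1-4e^{-y}$. If $\hat p$ is $t$-accurate for $v$, then
\[
\sigma_{\hat p}(v)\le\sigma_p(v)+\sqrt t,\qquad|(\hat p-p)v|\le\sqrt{2t}\,\sigma_{\hat p}(v)+6t.
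\]
\end{lem}
\begin{proof}
Let $\sigma=\sigma_p(v)$, $\hat\sigma=\sigma_{\hat p}(v)$ and $g=(v-pv)^2\in[0,1]$. Then $pg=\sigma^2$ and $\sigma_p^2(g)\le\sigma^2$. The first claim is Fact \ref{fact:bern} applied to $v$ and to $g$. Next, $\hat\sigma^2=\hat pg-((\hat p-p)v)^2$ and $|(\hat p-p)v|\le1$. So accuracy implies
\[
(\sigma-\sqrt{2t})^2-4t=\sigma^2-2(\sqrt{2t}\,\sigma+t)\le\hat\sigma^2\le\sigma^2+\sqrt{2t}\,\sigma+t\le(\sigma+\sqrt t)^2.
\]
Thus $\hat\sigma\le\sigma+\sqrt t$ and $\sigma\le\hat\sigma+(2+\sqrt2)\sqrt t$. Substituting the latter into the definition of accuracy gives the last claim.
\end{proof}

\begin{lem}\label{lem:mart}
Let $B_1,\dots,B_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, let $p_k=\E[B_k\,|\,\mathcal F_{k-1}]$, and let $\lambda>0$. Each of the following holds with probability at least $1-e^{-\iota}$:
\[
\text{\rm(a)}\ \ \sum_kp_k\le(1+\lambda)\Big(\sum_kB_k+\frac\iota\lambda\Big);\qquad
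\text{\rm(b)}\ \ \sum_kB_k\le2\sum_kp_k+\iota.
\]
\end{lem}
\begin{proof}
For real $\theta$, convexity gives $\E[e^{\theta B_k}\,|\,\mathcal F_{k-1}]\le\exp((e^\theta-1)p_k)$. By Markov's inequality, $\theta\sum_kB_k-(e^\theta-1)\sum_kp_k\le\iota$ with probability at least $1-e^{-\iota}$. For (a), take $\theta=-\lambda$ and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. For (b), take $\theta=1$.
\end{proof}

The next lemma handles the dependence between $\hat P_{z,j}$ and $\bar u^k_{h+1}$. It is a version of the profile argument of \cite{zcld}.

\begin{lem}\label{lem:prof}
With probability at least $1-e^{-\iota}$, we have $\sum_{z,j}\ell_{z,j}\le5m\iota$.
\end{lem}
\begin{proof}
A \emph{profile} is an array $J=(J^k(z))_{k,z}$ with entries in $\{-1,\dots,L-1\}$ that is nondecreasing in $k$. It is determined by the $m$ numbers $|\{k:J^k(z)\ge j\}|$ for $0\le j<L$. So there are at most $(K+1)^m$ profiles.

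Fix a profile $J$. Let $\bar u^{J,k}$ be the output of the planning loop of Algorithm \ref{alg:vi} when it uses the true rewards and batch $J^k(z)$ of each $z$, treating $z$ as unvisited if $J^k(z)=-1$. Define $\ell^J_{z,j}$ like $\ell_{z,j}$, with $\bar u^{J,k}$ in place of $\bar u^k$.

The functions $\bar u^{J,k}_{h+1}$ depend only on the batches of steps after $h$. Conditionally on those batches, the variables $\ell^J_{z,j}$ of step $h$ are therefore independent. By Lemma \ref{lem:acc} and a union bound over $k$, each exceeds $y$ with conditional probability at most $4Ke^{-y}$. So the conditional mean of $\exp(\ell^J_{z,j}/2)$ is at most
\[
\int_0^\infty\big(1\wedge4K\xi^{-2}\big)\,d\xi=4\sqrt K.
\]
Integrating out the batches of steps $1,2,\dots,H$ in this order gives $\E\exp(\frac12\sum_{z,j}\ell^J_{z,j})\le(4\sqrt K)^m$. By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ every profile satisfies
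\[
\sum_{z,j}\ell^J_{z,j}\le2m\log\big(4\sqrt K(K+1)\big)+2\iota\le3m\log(4K)+2\iota\le5m\iota.
\]
The realized array $(j^k(z))$ is a profile, and for it $\bar u^{J,k}=\bar u^k$ and $\ell^J_{z,j}=\ell_{z,j}$.
\end{proof}

\begin{lem}\label{lem:conv}
Let $0\le x\le y\le1$.
\begin{enumerate}
\item[(a)] If $y-x\le a\sqrt{Xy}+bX$ with $a,b,X\ge0$, then $\sqrt y-\sqrt x\le(a+\sqrt b)\sqrt X$.
\item[(b)] If $M\ge1$ and $F(\xi)=\sqrt{1+(M-1)\xi}$, then $F(y)/F(x)-1\le2(\sqrt M-1)(\sqrt y-\sqrt x)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is clear if $y\le bX$. Otherwise $\sqrt y-\sqrt x\le(y-x)/\sqrt y\le a\sqrt X+\sqrt{bX}$. For (b), the function $\xi\mapsto F(\xi^2)$ is convex, so on $[0,1]$ its slope is at most its slope at $1$. That slope is $(M-1)/\sqrt M\le2(\sqrt M-1)$. Since $F(x)\ge1$, we get $F(y)/F(x)-1\le F(y)-F(x)\le2(\sqrt M-1)(\sqrt y-\sqrt x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:q}}\label{app:q}

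A superscript $k$ marks tables at the start of episode $k$, as well as the states, actions and indicators $I_h$ of that episode. Updates at step $h$ do not change the tables of later steps, so $\pi^k$ is greedy for $\bar q^k$. Let $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. For $n\ge1$ we have $\sum_{i=1}^n\alpha_n^i=1$, and \cite[Lemma 4.1]{jin} states that
\begin{equation}\label{eq:alpha}
\max_{i\le n}\alpha_n^i\le\frac{2H}n,\qquad\sum_{i=1}^n(\alpha_n^i)^2\le\frac{2H}n,\qquad\sum_{n'\ge i}\alpha_{n'}^i=1+\frac1H\quad(i\ge1).
\end{equation}
Write $v_h=w_h^*(1-w_h^*)$ and $\omega=1+1/H$.

\paragraph{Step 1: optimism and the error of one estimate.}
Fix $(h,s,a)$ and omit the argument $(s,a)$. Let $k_1<k_2<\cdots$ be the episodes in which $\mu_h$ is updated there. The indicator $I_{h+1}$ is drawn before the transition, so the next states in these episodes may be read from an i.i.d.\ sequence $s_1',s_2',\dots$ with law $P_h(\cdot\,|\,s,a)$. After $n\ge1$ updates, $\mu_h=\sum_i\alpha_n^i\bar u^{k_i}_{h+1}(s_i')$. Put $\mu^*=\sum_i\alpha_n^iu^*_{h+1}(s_i')$. By Fact \ref{fact:bern} and \eqref{eq:alpha}, with probability at least $1-2HSAKe^{-\iota}$,
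\begin{equation}\label{eq:qconc}
|\mu^*-w_h^*|\le\sqrt{2t_nv_h}+t_n\qquad\text{for all }(h,s,a)\text{ and }n\in[K].
\end{equation}
We assume this event. Below we also apply Lemma \ref{lem:mart} three times for each $h$, so the total failure probability is at most $(2HSAK+3H)e^{-\iota}\le\delta$.

If $\bar u^{k_i}_{h+1}\ge u^*_{h+1}$ for all $i\le n$, then $\mu_h\ge\mu^*$. By \eqref{eq:qconc}, $w_h^*$ is then feasible in Line \ref{line:ucb}. Induction on $k$ gives $\bar w_h^k\ge w_h^*$ and $\bar u_h^k\ge u_h^*$ for all $k$ and $h$.

Let $\zeta=\bar w_h-w_h^*\ge0$ after $n\ge1$ updates. Since $\bar w_h(1-\bar w_h)\le v_h+\zeta$, Line \ref{line:ucb} and \eqref{eq:qconc} give $\zeta\le\mu_h-\mu^*+2\sqrt{2t_nv_h}+\sqrt{2t_n\zeta}+2t_n$. Using $\sqrt{2t_n\zeta}\le\zeta/(H+1)+(H+1)t_n/2$, we obtain
\begin{equation}\label{eq:qerr}
\zeta\le\omega\big(\mu_h-\mu^*+3\sqrt{t_nv_h}+3Ht_n\big).
\end{equation}

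\paragraph{Step 2: recursion over the horizon.}
Let $g_h(s,a)=u_h^*(s)-q_h^*(s,a)\in[0,1]$. Let $\zeta_h^k\in[0,1]$ be the positive part of $(\bar w_h^k-w_h^*)(s_h^k,a_h^k)$. Define
\begin{align*}
\Phi_h&=\sum_kI_h^k\,(\bar u_h^k-u_h^*)(s_h^k),&G_h&=\sum_kI_h^k\,g_h(s_h^k,a_h^k),\\
Z_h&=\sum_kI_{h+1}^k\,\zeta_h^k,&W_h&=\sum_kI_{h+1}^k\,v_h(s_h^k,a_h^k).
\end{align*}
Because actions are greedy, $\Phi_h+G_h=\sum_kI_h^k(\bar q_h^k-q_h^*)(s_h^k,a_h^k)$. Apart from at most $SA$ first visits, the $k$-th term equals $I_h^k\gamma_h(s_h^k,a_h^k)\zeta_h^k$. This is the conditional mean of $I_{h+1}^k\zeta_h^k$ given everything observed before $I_{h+1}^k$ is drawn. Lemma \ref{lem:mart}(a) with $\lambda=1/H$ gives
\[
\Phi_h+G_h\le SA+\omega Z_h+(H+1)\iota.
\]

We bound $Z_h$ by summing \eqref{eq:qerr} over the episodes with $I_{h+1}^k=1$. Among these episodes, each pair $(s,a)$ occurs at most once with each count $n=N_h^k(s,a)$. The terms with $n=0$ contribute at most $SA$. The terms $\mu_h-\mu^*=\sum_i\alpha_n^i(\bar u^{k_i}_{h+1}-u^*_{h+1})(s_{h+1}^{k_i})$ add up to at most $\omega\Phi_{h+1}$, by \eqref{eq:alpha} and $I_{h+1}^{k_i}=1$. The numbers $t_n$ add up to at most $2HSA\iota(1+\log K)\le2HSA\iota^2$. With the Cauchy--Schwarz inequality we conclude that, for a universal constant $C$,
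\[
\Phi_h+G_h\le\omega^3\Phi_{h+1}+C\big(\sqrt{HSA\iota^2W_h}+H^2SA\iota^2\big).
\]
Multiply by $\omega^{3(h-1)}\in[1,e^3]$ and sum over $h$. Since $\Phi_1\ge0$ and $\Phi_{H+1}=0$,
\begin{equation}\label{eq:G}
\sum_hG_h\lesssim\sum_h\sqrt{HSA\iota^2W_h}+H^3SA\iota^2.
\end{equation}

\paragraph{Step 3: the normalized regret.}
Let $u^*=u_1^*(s_1)$ and $\tilde u=\frac1K\sum_ku_1^{\pi^k}(s_1)$. Set $(x,y)=(\tilde u,u^*)$ if $\beta>0$, and $(x,y)=(1-u^*,1-\tilde u)$ if $\beta<0$.

Consider one episode under a policy $\pi$. At the actions of $\pi$, \eqref{eq:norm} and $\rho_h+\gamma_h\le1$ give
\[
u_h^*-u_h^\pi=g_h+\gamma_hP_h(u_{h+1}^*-u_{h+1}^\pi),\quad
u_h^*\ge\gamma_hP_hu_{h+1}^*,\quad
1-u_h^\pi\ge\gamma_hP_h(1-u_{h+1}^\pi).
\]
Unrolling these relations and using $w_h^*\ge w_h^\pi$, we get
\[
u^*-u_1^\pi(s_1)=\sum_h\E[I_hg_h],\qquad
\E[I_{h+1}w_h^*]\le u^*,\qquad
\E[I_{h+1}(1-w_h^*)]\le1-u_1^\pi(s_1),
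\]
where $g_h$ and $w_h^*$ are evaluated at $(s_h,a_h)$. The first relation and Lemma \ref{lem:mart}(a) with $\lambda=1$ give $K(y-x)\le2\sum_hG_h+2H\iota$. Since $v_h\le w_h^*\wedge(1-w_h^*)$, the other two and Lemma \ref{lem:mart}(b) give $W_h\le2Ky+\iota$. Put $X=H^3SA\iota^2/K$. Then \eqref{eq:G} yields $y-x\lesssim\sqrt{Xy}+X$, and so $\sqrt y-\sqrt x\lesssim\sqrt X$ by Lemma \ref{lem:conv}(a).

\paragraph{Step 4: back to entropic values.}
Take $M=e^{|\beta|H}$ in Lemma \ref{lem:conv}(b), and note that $\log F$ is concave with $\log F(0)=0$. If $\beta<0$, then $V_1^\pi=H-\frac2{|\beta|}\log F(1-u_1^\pi)$, and Jensen's inequality gives
\[
\frac{\reg(K)}K\le\frac2{|\beta|}\log\frac{F(y)}{F(x)}\le\frac4{|\beta|}(\sqrt M-1)(\sqrt y-\sqrt x).
\]
If $\beta>0$, then $V_1^\pi=\frac2\beta\log F(u_1^\pi)$. The regret is zero if $y=0$. Otherwise concavity gives $V_1^{\pi^k}(s_1)\ge V_1^*(s_1)u_1^{\pi^k}(s_1)/y$. Lemma \ref{lem:conv}(b), applied to the pair $(0,y)$, gives $V_1^*(s_1)\le\frac4\beta(\sqrt M-1)\sqrt y$. Hence
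\[
\frac{\reg(K)}K\le V_1^*(s_1)\,\frac{y-x}y\le\frac8\beta(\sqrt M-1)(\sqrt y-\sqrt x).
\]
In both cases Step 3 completes the proof. \qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}

As in \cite{dom}, a waiting state and a tree create of order $HSA$ alternatives. In our instances, however, the rare event happens at the first step, and the return keeps moving toward its extreme value while the agent waits and descends the tree. This is why the full exponent $H-1$ is preserved.

\paragraph{The instances.}
Call a step \emph{heavy} if it pays $1$ when $\beta>0$, or pays $0$ when $\beta<0$. A \emph{light} step pays the other of these two values. Step $1$ pays $0$, and every later step is heavy or light. If $B$ counts the heavy steps among $2,\dots,H$, then
\begin{equation}\label{eq:heavy}
V_1^\pi(s_1)=\frac1\beta\log\E_\pi e^{|\beta|B}+(H-1)\mathbf 1\{\beta<0\}.
\end{equation}

Let $D=\lceil\log_AS\rceil$, $H_0=\lceil H/2\rceil$, $T=S-4$ and $H_{\rm w}=H_0-D-2\ge H/4$. The states are the initial state $s_1$, tree nodes $1,\dots,T$, and three absorbing states $s_{\rm none},s_{\rm half},s_{\rm all}$. From step $2$ on, $s_{\rm none}$ is light, $s_{\rm half}$ is heavy up to step $H_0$ and light afterwards, and all other states are heavy. Identify $\cA$ with $[A]$. Given $p,\theta\in(0,1]$, the transitions are as follows.
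\begin{itemize}
\item At step $1$, every action keeps the agent in $s_1$ with probability $p$, and otherwise leads to $s_{\rm none}$.
\item In $s_1$ at steps $2,\dots,H_{\rm w}$, action $1$ leads to node $1$ and the other actions stay in $s_1$. At later steps every action leads to node $1$.
\item At node $i$, action $a$ leads to node $A(i-1)+a+1$ if this number is at most $T$. Otherwise $(i,a)$ is an \emph{exit}. An exit leads to $s_{\rm all}$ with probability $(1-\theta\operatorname{sgn}\beta)/2$, and otherwise to $s_{\rm half}$.
\end{itemize}
Call this MDP $\mathcal M_0$. An \emph{arm} consists of a step in $\{2,\dots,H_{\rm w}+1\}$ at which to leave $s_1$, together with an exit. There are $TA-(T-1)$ exits, so the number $n$ of arms satisfies $n\ge HSA/40$ and $n\ge6$. Every policy determines one arm, and different arms take their exits at different triples $(h,i,a)$. For an arm $b$, let $\mathcal M_b$ be $\mathcal M_0$ with the probability of $s_{\rm all}$ at the triple of $b$ changed to $(1+\theta\operatorname{sgn}\beta)/2$.

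Every node has depth at most $D$, so the exit is taken by step $H_{\rm w}+2+D=H_0$. Thus $B$ equals $0$, $H_0-1$ or $H-1$ according to whether the episode ends in $s_{\rm none}$, $s_{\rm half}$ or $s_{\rm all}$. Put $M=e^{|\beta|(H-1)}$, $M_0=e^{|\beta|(H_0-1)}\le\sqrt M$ and
\[
Z_\pm=1-p+p\Big(\frac{M+M_0}2\pm\theta\,\frac{M-M_0}2\Big).
\]
By \eqref{eq:heavy}, for either sign of $\beta$, every policy whose arm is not $b$ is suboptimal in $\mathcal M_b$ by exactly $|\beta|^{-1}\log(Z_+/Z_-)$. We choose
\begin{equation}\label{eq:param}
\eta=1\wedge25\psi(\varepsilon)^2,\qquad p=\max\{\eta,1/M\},\qquad\theta=\sqrt{\eta/p}.
\end{equation}
By Lemma \ref{lem:gap}, this suboptimality is at least $\varepsilon$.

\paragraph{Proof of (a).}
The policy and the final state determine all observations in an episode. So we may generate the interaction from the algorithm's random seed and one i.i.d.\ list of final states for each arm. Only the list of arm $b$ has different laws under $\mathcal M_0$ and $\mathcal M_b$. The two laws $\nu_0,\nu_1$ of one of its entries have Hellinger affinity
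\[
\sum_s\sqrt{\nu_0(s)\nu_1(s)}=1-p+p\sqrt{1-\theta^2}\ge1-p\theta^2=1-\eta.
\]
Let $N_b$ count the episodes whose policy has arm $b$. Choose $b$ with $\E[N_b]\le K/n$ under $\mathcal M_0$, and let $\tau=\lfloor2K/n\rfloor$. By Markov's inequality, $N_b\le\tau$ with probability at least $1/2$ under $\mathcal M_0$.

This event depends on the list of $b$ only through its first $\tau$ entries. Affinity is multiplicative over products, and two laws with affinity $a$ are at total variation distance at most $\sqrt{1-a^2}$. So the probabilities of the event under $\mathcal M_0$ and $\mathcal M_b$ differ by at most
\[
\sqrt{1-(1-\eta)^{2\tau}}\le\sqrt{4K\eta/n}\le\sqrt{4000c}=\frac14.
\]
Under $\mathcal M_b$ we therefore have $N_b\le\tau\le K/3$ with probability at least $1/4$. This proves (a).

\paragraph{Proof of (b).}
Apply (a) with $\varepsilon=\frac{H-1}4\wedge\psi^{-1}(\sqrt{c\,HSA/K})$. The function $\psi^{-1}$ is increasing and concave, with $\psi^{-1}(0)=0$ and $\psi^{-1}(1)=H-1$. Since $\sqrt c\le1/4$,
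\[
\varepsilon\ge\sqrt c\ \psi^{-1}\big(1\wedge\sqrt{HSA/K}\big)=2\sqrt c\ \rate(K)/K.
\]
Hence $\E[\reg(K)]\ge K\varepsilon/8\ge\sqrt c\,\rate(K)/4$. \qed

\subsection{Auxiliary lemma}

\begin{lem}\label{lem:gap}
If $0<\varepsilon\le(H-1)/4$, the choice \eqref{eq:param} gives $Z_+/Z_-\ge e^{|\beta|\varepsilon}$.
\end{lem}
\begin{proof}
If $\eta=1$, then $Z_+/Z_-=M/M_0\ge\sqrt M$, which suffices. Otherwise let $y=(\sqrt M-1)\sqrt\eta=5(e^{|\beta|\varepsilon/2}-1)$. Then
\[
e^{|\beta|\varepsilon}-1=\frac{2y}5+\frac{y^2}{25}\le\frac{\max\{y,y^2\}}2,\qquad
e^{|\beta|\varepsilon}-1\le M^{1/4}-1\le\frac{\sqrt M-1}2.
\]
So it is enough to show that
\[
\chi:=\frac{Z_+}{Z_-}-1=\frac{p\theta(M-M_0)}{Z_-}\ge\frac12\min\big\{\max\{y,y^2\},\ \sqrt M-1\big\}.
\]
Note that $M-M_0\ge\sqrt M(\sqrt M-1)$. If $\eta\le1/M$, then $p\theta=\sqrt{\eta/M}$ and $Z_-\le1+pM=2$. Thus $\chi\ge y/2$, which is enough because $y\le1$.

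If $\eta>1/M$, then $p=\eta$, $\theta=1$ and
\[
\chi\ge\frac{\eta\sqrt M(\sqrt M-1)}{1+\eta\sqrt M}.
\]
The denominator is at most $2\sqrt{\eta M}$, which gives $\chi\ge y/2$. It is also at most $2\max\{1,\eta\sqrt M\}$, which gives $\chi\ge\frac12\min\{y^2,\sqrt M-1\}$. These two bounds imply the claim.
\end{proof}

\paragraph{Future directions.}
One logarithmic factor separates Theorems \ref{thm:vi} and \ref{thm:lb}, and we do not know whether it can be removed. It also remains open whether an algorithm with $O(HSA)$ memory can attain $\tilde O(\rate(K))$, and what the minimax rate is when $H$ is much smaller than $\log_AS$.

\end{document}
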